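\documentclass[journal,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate,cite}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{defn}{Definition}[section]
\newtheorem{exa}{Example}[section]
\newtheorem{rem}{Remark}

\newcommand{\bbq}{\llbracket q\rrbracket}
\newcommand{\vs}{{\bf s}}
\newcommand{\vt}{{\bf t}}
\newcommand{\vv}{{\bf v}}
\newcommand{\vx}{{\bf x}}
\newcommand{\vz}{{\bf z}}
\newcommand{\EE}{\mathbb E}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\one}{{\bf 1}}
\newcommand{\tO}{\widetilde O}
\newcommand{\sS}{\mathsf S}
\newcommand{\sC}{\mathsf C}
\newcommand{\sU}{\mathsf U}
\newcommand{\sX}{\mathsf X}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{An Asymptotic Formula for the Number of DNA Sequence Profiles for Read Lengths Above $\log_q n+(\log_q n)^{2/3+\epsilon}$}
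\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P_q(n,\ell)$ be the number of profile vectors, that is, multisets of length-$\ell$ substrings, of $q$-ary words of length $n$. Chang, Chrisnata, Ezerman and Kiah computed this number for $\ell\le n<2\ell$ and gave lower bounds for longer words. Later work showed that its rate tends to one for $\ell\ge(1+\epsilon)\log_q n$. For fixed $q\ge2$ and $\epsilon>0$, we determine $P_q(n,\ell)$ itself up to a factor $1+o(1)$, as $\ell\to\infty$, whenever $\log_q n+(\log_q n)^{2/3+\epsilon}\le\ell\le n$. In this range, the optimal redundancy of a code for the noiseless DNA storage channel is therefore known up to an additive $o(1)$.
\end{abstract}

\section{Introduction}

Experiments such as those of Church \emph{et al.} \cite{Church} and Goldman \emph{et al.} \cite{Goldman} have shown that synthetic DNA can serve as a dense archival medium. A sequencer, however, typically does not return a long stored word. It returns short substrings, called reads, with no record of their positions.

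Kiah \emph{et al.} \cite{Kiah} modelled this process by the \emph{DNA storage channel}. In its noiseless form, the input is a $q$-ary word of length $n$. The output is the \emph{profile vector} of the word, which lists the multiplicities of its substrings of length $\ell$. A largest code for this channel has one word for each profile vector, so its size is the number $P_q(n,\ell)$ of distinct profile vectors.

For fixed $q$ and $\ell$, this number has order $n^{q^\ell-q^{\ell-1}}$ \cite{Jacquet,Kiah}. Chang \emph{et al.} \cite{Chang} let $\ell$ grow with $n$. Their main theorem evaluates $P_q(n,\ell)$ for $\ell\le n<2\ell$, and determines it within a factor $qn$ for $\ell\ge2\log_q n+2$. They asked about read lengths between $\log_q n$ and $2\log_q n$. Gabrys and Milenkovic \cite{GM} showed, for binary words, that the rate tends to one already at $\ell=\log_2n+2\log_2\log_2n+8$. Elishco \emph{et al.} \cite{Elishco} and Yehezkeally \emph{et al.} \cite{Yehezkeally} gave further bounds and encoders, also for larger alphabets. These results rest on removing repeated $(\ell-1)$-grams, after which a word is determined by its profile \cite{Ukkonen}. They settle the rate, but they do not give the asymptotic value of $P_q(n,\ell)$ below $\ell=2\log_qn$.

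A second line of work comes from sequencing by hybridization. Arratia \emph{et al.} \cite{AMRW,ABCS} studied the number of words that share the profile of a random word, in the regime where $n^2/q^\ell$ is bounded. The mean reciprocal of this number is $P_q(n,\ell)/q^n$. Once $n^2/q^\ell$ is large, that mean is exponentially small, and a description of typical words no longer determines it.

In this paper we find $P_q(n,\ell)$ up to a factor $1+o(1)$, for fixed $q$ and $\epsilon>0$, throughout the range $\log_q n+(\log_q n)^{2/3+\epsilon}\le\ell\le n$. For example, over the DNA alphabet, if $n/4^{\ell/2}\to\infty$ and $n/4^{3\ell/4}\to0$, then
\[
P_4(n,\ell)\sim 4^n\cdot\frac{3n^2}{2\cdot4^\ell}\,
\exp\left(-\frac{3n^2}{4\cdot4^{\ell}}-\frac{5n^3}{24\cdot4^{2\ell}}\right).
\]
For longer words the exponent has further terms, and we describe all of them.

\section{Preliminaries and Main Results}

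Our notation follows \cite{Chang}. Write $\bbq=\{0,1,\ldots,q-1\}$, and call a substring of length $\ell$ an \emph{$\ell$-gram}. The \emph{profile vector} of $\vx\in\bbq^n$ records how often each $\vz\in\bbq^\ell$ occurs as an $\ell$-gram of $\vx$. There are $P_q(n,\ell)$ distinct profile vectors, and their \emph{rate} is $R_q(n,\ell)=\frac1n\log_qP_q(n,\ell)$. We always assume $\ell\le n$.

\begin{exa}
The words $001000$ and $000100$ both have the $3$-grams $000$, $001$, $010$ and $100$, once each. Together they contribute one to $P_2(6,3)$.
\end{exa}

Apart from the exact formula of \cite{Chang} for $n<2\ell$, the estimates closest to ours are the following.

\begin{thm}[Chang \emph{et al.} \cite{Chang}, Gabrys and Milenkovic \cite{GM}, Elishco \emph{et al.} \cite{Elishco}]\label{thm:known}
Fix $q\ge2$.
\begin{enumerate}[(i)]
\item If $\ell\ge2\log_qn+2$ and $n\ge8$, then $P_q(n,\ell)>q^{n-1}/n$. If moreover $q=2$, then $P_2(n,\ell)\ge2^{n-1}$.
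\item If $\epsilon>0$ is fixed and $\ell\ge(1+\epsilon)\log_qn$, then $R_q(n,\ell)\to1$ as $n\to\infty$.
\end{enumerate}
\end{thm}

To state our results, put
\[
\rho\triangleq\frac n{q^\ell},\qquad \lambda\triangleq\frac{(q-1)n^2}{2q^\ell}.
\]
With the convention $(-1)!!=1$, define integers $a_0,a_1,\ldots$ and a function $\Psi$ by
\begin{equation}\label{eq:psi}
\sum_{j=0}^Ka_j\,(2K-2j-1)!!=(2K+1)!!,\qquad
\Psi(\lambda)\triangleq e^{-\lambda}\sum_{K\ge0}\frac{a_K\lambda^K}{(2K)!}.
\end{equation}
The sequence begins $1,2,10,74,706$, and it is known to count rooted orientable maps by edges \cite{AB}. We have $\Psi(\lambda)=1-\lambda^2/12+O(\lambda^3)$ as $\lambda\to0$. Lemma \ref{lem:poisson} shows that $\Psi(\lambda)=(\lambda+O(1))e^{-\lambda/2}$ as $\lambda\to\infty$.

\begin{thm}\label{thm:main}
Fix $q\ge2$ and $0<\theta<1$. Let $c_1,c_2,\ldots$ be the numbers defined in \eqref{eq:cj}.
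\begin{enumerate}[(i)]
\item Each $c_j$ is a rational number that depends only on $q$ and $j$ and is given by a finite computation. In particular,
\[
c_1=-\frac{q-1}4,\qquad c_2=-\frac{q^2-1}{72}.
\]
\item There is a constant $C=C(q,\theta)$ such that, for all integers $\ell\ge C$, $J\ge1$ and $n$ with $\ell\le n\le q^\ell/\ell^{CJ^2}$,
\begin{equation}\label{eq:main}
\Bigg|\ln\frac{P_q(n,\ell)}{q^n\,\Psi(\lambda)}-n\sum_{j=2}^Jc_j\rho^j\Bigg|
\le\ell^{CJ^2}\left(n\rho^{J+1}+\rho^\theta\right).
\end{equation}
\end{enumerate}
\end{thm}

Since $J$ may grow with $\ell$, the right side of \eqref{eq:main} can be made to vanish for read lengths close to $\log_qn$.

\begin{cor}[Asymptotic formula]\label{cor:main}
Fix $q\ge2$, $\epsilon>0$ and $0<\theta<1$, and let $\ell\to\infty$ with $n\ge\ell$.
\begin{enumerate}[(i)]
\item Suppose that $\ell\ge\log_qn+(\log_qn)^{2/3+\epsilon}$, and let $J=\lfloor\ell/(\ell-\log_qn)\rfloor$. Then $\rho\to0$ and, uniformly in $n$,
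\[
P_q(n,\ell)=\left(1+O(\rho^\theta)\right)q^n\,\Psi(\lambda)\exp\Bigg(n\sum_{j=2}^Jc_j\rho^j\Bigg).
\]
\item If $n=o(q^{3\ell/4})$, then
\[
P_q(n,\ell)\sim q^n\,\Psi(\lambda)\exp\left(-\frac{(q^2-1)n^3}{72\,q^{2\ell}}\right).
\]
\item If $\ell\ge2\log_qn+2$ and $\ell$ is large enough, then $P_q(n,\ell)>0.998\,q^n$.
\end{enumerate}
\end{cor}

Section \ref{sec:perm} reduces the count to the probability that a random configuration is both \emph{sorted} and \emph{connected}. Sections \ref{sec:cumulant} and \ref{sec:diagram} treat the first property and prove Theorem \ref{thm:main}(i). Section \ref{sec:connect} treats the second and proves Theorem \ref{thm:main}(ii) and Corollary \ref{cor:main}.

\begin{rem}
We compare these statements with earlier work.
\begin{enumerate}[(i)]
\item Theorem \ref{thm:known}(ii) determines $\log_qP_q(n,\ell)$ with error $o(n)$. Corollary \ref{cor:main}(i) has error $o(1)$ on a range that contains the range of that statement. Corollary \ref{cor:main}(iii) improves Theorem \ref{thm:known}(i) for large $\ell$.
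\item The parameter $\lambda$ is asymptotically the expected number of maximal repeats of length at least $\ell-1$ in a random word, when $n/\ell\to\infty$. For bounded $\lambda$, the Poisson description of these repeats and the reduction to random pairings are due to \cite{AMRW,ABCS}. Our main contribution concerns unbounded $\lambda$.
\item For fixed $J$, inequality \eqref{eq:main} holds down to $\ell=\log_qn+O(\log\log n)$, with a large enough implied constant. Its error is no longer $o(1)$ there. We do not evaluate $C$, so we give no numerical bound for a particular pair $(n,\ell)$.
\end{enumerate}
\end{rem}

Until the proof of Corollary \ref{cor:main}, we assume the hypotheses of Theorem \ref{thm:main}(ii) with $C$ large, and we set
\[
k=\ell-1,\qquad m=n-k,\qquad r=\binom{J+1}2,\qquad p=\frac{q-1}{4q^\ell}.
\]
Since $q^{-\ell}\le\rho\le\ell^{-CJ^2}$, we have $r+1\le\ell$. We write $\tO(X)$ for a quantity of absolute value at most $\ell^{C'J^2}X$, where $C'$ depends only on $q$ and $\theta$, and not on $C$. Thus $(r+1)^{r+1}=\tO(1)$, and a large $C$ makes any given term $\tO(\rho^\theta)$ small.

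\section{Profile Vectors from Random Permutations}\label{sec:perm}

The number of words with a given profile involves a determinant \cite{BEST}. We avoid it by letting the $\ell$-grams form one word together with some circular words. As in the classical enumeration of Euler tours, such arrangements are counted by a product of factorials. We then cancel this product by a random sorting condition.

\begin{defn}
Call $0,1,\ldots,m$ \emph{sites}, and let $\sigma$ be a permutation of them. A \emph{labelling} of $\sigma$ gives each site $i$ a word $V_i\in\bbq^k$, in such a way that for every $i\ne0$ there is a word $E_i\in\bbq^\ell$ with prefix $V_i$ and suffix $V_{\sigma(i)}$.
\end{defn}

The cycle of $\sigma$ through $0$ is the \emph{root}. If it has $L+1$ sites, its labels, read from $\sigma(0)$ to $0$, are the $k$-grams of an arbitrary word of length $L+k$. On any other cycle, of length $L$, the labels are read periodically from an arbitrary circular word of length $L$. Hence every $\sigma$ has $q^n$ labellings, and a uniform labelling is given by $n$ independent uniform letters.

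\begin{exa}
Let $q=\ell=2$, $n=4$ and $\sigma=(1\,2\,0)(3)$. Put the word $100$ on the root and the circular word $1$ on the other cycle. Then $(E_1,E_2,E_3)=(10,00,11)$. The two cycles share the label $V_1=V_3=1$, and splicing them there gives the word $1100$.
\end{exa}

A \emph{configuration} consists of a uniform $\sigma$, a uniform labelling, and independent uniform \emph{marks} $U_1,\ldots,U_m\in[0,1]$. The \emph{key} $\chi_i\in\bbq$ of a site $i\ne0$ is the sum modulo $q$ of the first and last letters of $E_i$. Given $V_i$, the key and the last letter determine each other. The first letter is included for the sake of Lemma \ref{lem:diagram}(i).

An \emph{arc} is an ordered pair $e=(i,j)$ of distinct nonzero sites. Define the events
\[
M_e=\{V_i=V_j,\ \chi_i<\chi_j\},\qquad A_e=M_e\cap\{U_i>U_j\},\qquad G_e=M_e\cap\{U_i<U_j\}.
\]
The configuration is \emph{sorted}, an event denoted by $\sS$, if no $A_e$ occurs. Join two cycles of $\sigma$ when they have a label in common. The configuration is \emph{connected}, denoted by $\sC$, if the resulting graph is connected. Let $\sU$ be the event that $V_0\ne V_i$ for all $i\ne0$.

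\begin{prop}\label{prop:count}
We have
\[
\Pr[\sS\cap\sC\cap\sU]\le\frac{P_q(n,\ell)}{(m+1)q^n}\le\Pr[\sS\cap\sC].
\]
\end{prop}

\begin{proof}
The \emph{type} of a configuration is $(f,\vs,\vt)$, where $f(\vz)=|\{i:E_i=\vz\}|$, $\vs=V_{\sigma(0)}$ and $\vt=V_0$. View $f$ as a directed multigraph with $f(\vz)$ edges from the $k$-prefix of $\vz$ to its $k$-suffix. Every vertex $\vv$ satisfies
\[
d(\vv)\triangleq{\rm out}(\vv)+\one[\vv=\vt]={\rm in}(\vv)+\one[\vv=\vs].
\]
Conversely, fix a triple with $m$ edges that satisfies these equations. There are $m!/\prod_\vz f(\vz)!$ choices for $E_1,\ldots,E_m$. Regard site $0$ as ending in $\vs$. For each $\vv$, the permutation must map the $d(\vv)$ sites that end in $\vv$ onto the $d(\vv)$ sites labelled $\vv$. This leaves $\prod_\vv d(\vv)!$ choices for $\sigma$. Each outcome is sorted with probability $\prod_\vz f(\vz)!/\prod_\vv{\rm out}(\vv)!$. Therefore
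\[
\Pr[\sS\text{ and the type is }(f,\vs,\vt)]=\frac{m!\,d(\vt)}{(m+1)!\,q^n}=\frac{d(\vt)}{(m+1)q^n}.
\]

The event $\sC$ says that the multigraph on $\{\vv:d(\vv)>0\}$ is weakly connected. By Euler's theorem, this holds exactly when $f$ is the profile of a word with prefix $\vs$ and suffix $\vt$. Since $d(\vt)\ge1$, the upper bound follows. The event $\sU$ says that $d(\vt)=1$. In a connected type with $m\ge1$ edges, this forces $\vs\ne\vt$, and then $f$ determines $\vs$ and $\vt$. This gives the lower bound.
\end{proof}

A cycle other than the root is \emph{short} if its length is at most $\ell^3$, and \emph{long} otherwise. We call $\sigma$ \emph{regular} if it has no short cycle.

\section{Cumulant Expansion for Sorted Configurations}\label{sec:cumulant}

We expand $\ln\Pr[\sS]$ in joint cumulants of the events $A_e$. Expansions of this kind were developed for random graphs by Wormald \cite{Wormald} and for binomial subsets by Mousset \emph{et al.} \cite{MNPS}; see also Barvinok \cite{Barvinok}. Our events are not monotone and our order of expansion may grow, so we prove the version that we need.

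In this section and the next, $\sigma$ is a fixed regular permutation, and probabilities are conditional on it. We use $m$ only through the inequality $m\le n$. The results therefore hold, with the same error terms, for smaller values of $m$.

The \emph{window} of a site $i\ne0$ is the set of $\ell$ letter positions that spell $E_i$. Two arcs are \emph{adjacent} if a window of one meets a window of the other. Each arc is adjacent to at most $D=8\ell m$ arcs, itself included. The events attached to a set of arcs are jointly independent of those attached to the arcs adjacent to none of them.

For any two distinct sites, $\Pr[V_i=V_j]=q^{-k}$, because the $k$ required equalities form a forest on the letter positions. If the endpoints of $e$ lie on different cycles, then $\Pr[G_e]=p$.

Let $\Omega$ be the set of all arcs. For $T\subseteq\Omega$ and $0\le z\le1$, put
\[
\Pi_T=\prod_{e\in T}(1-z\one_{A_e}),\qquad Z_T=\EE\,\Pi_T,\qquad Z=Z_\Omega.
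\]
Thus $Z=\Pr[\sS]$ at $z=1$. Our first lemma is the induction behind the Lov\'asz local lemma \cite{EL}, which was applied to repeats in \cite{Elishco}.

\begin{lem}\label{lem:delete}
We have $Z>0$, and $Z_T\le2^sZ$ whenever $|\Omega\setminus T|\le sD$. Consequently, an event $F$ determined by the labels of at most $2s$ sites satisfies $\Pr[F\mid\sS]\le2^s\Pr[F]$.
\end{lem}

\begin{proof}
Since $Dq^{-k}\le1/4$, we have $(1-2q^{-k})^D\ge1/2$. We show by induction on $|T|$ that $Z_{T\cup\{e\}}\ge(1-2q^{-k})Z_T$ for $e\notin T$. Let $T'$ consist of the arcs of $T$ not adjacent to $e$. The induction hypothesis gives $Z_{T'}\le2Z_T$, so
\[
Z_T-Z_{T\cup\{e\}}\le\Pr[A_e]Z_{T'}\le2q^{-k}Z_T.
\]
Iterating this inequality proves the first sentence. For the second, take $z=1$ and discard the at most $sD$ arcs with a window that meets one of the given labels. The remaining events are independent of $F$.
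\end{proof}

Consider a sequence of at most $r+1$ arcs. Merging their overlapping windows produces disjoint intervals of letter positions, which we call \emph{strands}. They cover at most $2\ell^2$ positions, so none goes around a cycle. The arcs are the edges of a multigraph $H$ on the strands.

The rank $\rk B$ of a set $B$ of edges is the size of a spanning forest of $B$. Directions are ignored in forests and circuits. We use the following fact.
\begin{enumerate}
\item[(R)] If an edge set is partitioned, then the ranks of the parts add up to at least the rank of the whole. The inequality is strict if some circuit meets two parts.
\end{enumerate}
Indeed, spanning forests of the parts together span the whole. In the second case they can be chosen so that their union contains the circuit.

Number the positions of each strand consecutively, from any origin, and call these numbers \emph{times}. The time of a site is the first time in its window. A set of arcs is \emph{aligned} if the origins can be chosen so that the two endpoints of each arc have the same time, which is then the time of the arc. A circuit \emph{straddles} an integer $s$ if it has an edge of time at most $s$ and an edge of time greater than $s$.

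The probability that $V_i=V_j$ for all $(i,j)\in B$ is $q^{-\nu(B)}$, where $\nu(B)$ is the rank of the graph that joins the letter positions required to agree. In particular, $\nu$ is subadditive.

\begin{lem}\label{lem:rank}
Let $B$ be a set of edges of $H$.
\begin{enumerate}[(i)]
\item We have $\nu(B)\ge k\rk B$.
\item If $B$ is not aligned, then $\nu(B)\ge k\rk B+k$.
\item If $B$ is aligned, and each of $\tau$ consecutive integers is straddled by some circuit of $B$, then $\nu(B)\ge k\rk B+\min(k,\tau)$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose origins that align a spanning forest of $B$. The $k\rk B$ equalities of this forest join letters of equal time, and at each time they form a forest. This proves (i).

In case (ii), some further arc joins time $h$ to time $h+d$ for $k$ values of $h$ and a fixed $d\ne0$. These $k$ pairs form a forest even after all letters of equal time are identified. So they raise the rank by $k$.

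In case (iii), let $B_h$ consist of the edges with time in $(h-k,h]$. Then $\nu(B)=\sum_h\rk B_h$. As $h$ runs over a residue class modulo $k$, the sets $B_h$ partition $B$. By (R), each class contributes at least $\rk B$, and a class that contains a straddled integer contributes at least $\rk B+1$.
\end{proof}

\begin{defn}
A \emph{cluster of order $s\le r+1$} is a sequence of $s$ arcs whose multigraph $H$ is connected, together with a partition of its entries into blocks, such that no arc is repeated within a block. Its \emph{value} is the product over the blocks $B$ of $\Pr[A_B]$, where $A_B=\bigcap_{e\in B}A_e$. A cluster, or a set of arcs with connected $H$, is \emph{proper} if it is aligned and no two edges of $H$ join the same two strands. It is \emph{principal} if it is proper and has at most $J+1$ strands.
\end{defn}

An aligned cluster has no loops. So a principal cluster has order at most $r$.

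\begin{lem}\label{lem:cluster}
A cluster with $g$ strands has value at most $q^{-k(g-1)}$, and at most $q^{-kg}$ if it is not proper. Both bounds remain true with $M_e$ in place of $A_e$. The values of all nonprincipal clusters add up to $\tO(n\rho^{J+1}+\rho)$.
\end{lem}

\begin{proof}
We argue with the larger events $M_e$. Subadditivity of $\nu$ and Lemma \ref{lem:rank}(i) give the first bound. Lemma \ref{lem:rank}(ii) gives the second bound if the cluster is not aligned.

Suppose that the cluster is aligned and has two parallel edges, with times $t\le t'$. If they lie in different blocks, then the ranks of the blocks add up to at least $g$ by (R), and Lemma \ref{lem:rank}(i) applies to each block. If they lie in the same block, there are three cases.
\begin{itemize}
\item If $t=t'$, the arcs are opposite, and their events are disjoint.
\item If $t<t'\le t+k$, the first event makes the letters of the two strands at time $t+k$ differ, while the second makes them agree. The events are again disjoint.
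\item If $t'>t+k$, the two edges form a circuit that straddles $k$ consecutive integers, and Lemma \ref{lem:rank}(iii) applies.
\end{itemize}

There are $\tO(m^g)$ clusters with $g$ strands. Indeed, once the first site of each strand is chosen, each of the at most $2r+2$ endpoints has $\ell^{O(1)}$ possible locations, and there are $\tO(1)$ partitions. So the improper clusters with $g$ strands contribute $\tO((q\rho)^g)$, and the proper ones contribute $\tO(n(q\rho)^{g-1})$. Sum the former over $g\ge1$ and the latter over $g\ge J+2$.
\end{proof}

The \emph{joint cumulant} of a set $S$ of arcs is the following sum over the partitions $\pi$ of $S$:
\begin{equation}\label{eq:kappa}
\kappa(S)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\Pr[A_B].
\end{equation}

\begin{prop}\label{prop:cumulant}
We have
\[
\ln\Pr[\sS]=\sum_{S\ {\rm principal}}(-1)^{|S|}\kappa(S)+\tO(n\rho^{J+1}+\rho).
\]
\end{prop}

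\begin{proof}
We first compare $\ln Z$ with its Taylor polynomial in $z$. Take a cluster of order $s$ and value $v$. Let $B$ be the block of its last entry, and let $T'$ be the set of arcs adjacent to none of its entries. For a set $T\supseteq T'$ that contains no arc of $B$, define the \emph{remainder}
\[
R=z^{s-1}\,\frac{\EE[\one_{A_B}\Pi_T]}{Z}\prod_{B'\ne B}\Pr[A_{B'}].
\]
By independence and Lemma \ref{lem:delete},
\begin{equation}\label{eq:rem}
0\le R\le z^{s-1}v\,Z_{T'}/Z\le2^sz^{s-1}v.
\end{equation}

Fix an order on $\Omega$. Put $T_e=T'\cup\{f\in T:f<e\}$ and $\Omega_e=T'\cup\{f\in\Omega:f<e\}$. Telescoping gives $\Pi_T=\Pi_{T'}-z\sum_{e\in T\setminus T'}\one_{A_e}\Pi_{T_e}$, and likewise for $\Omega$. Since $\EE[\one_{A_B}\Pi_{T'}]=\Pr[A_B]Z_{T'}$, we obtain
\[
\EE[\one_{A_B}\Pi_T]=\Pr[A_B]Z
+z\Pr[A_B]\sum_{e\in\Omega\setminus T'}\EE[\one_{A_e}\Pi_{\Omega_e}]
-z\sum_{e\in T\setminus T'}\EE[\one_{A_B}\one_{A_e}\Pi_{T_e}].
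\]
So, for $s\le r$, the remainder $R$ equals $z^{s-1}v$ plus a signed sum of remainders of order $s+1$. Their clusters arise by appending an arc $e$, either as a new block or as a member of $B$.

Start from $-\frac{d}{dz}\ln Z=\sum_e\EE[\one_{A_e}\Pi_{\Omega\setminus\{e\}}]/Z$, which is a sum of remainders of order one, and apply this step $r$ times. No cluster appears twice, since deleting the last entry recovers its predecessor. Let $\Delta$ be the total value of the clusters of order $r+1$. By \eqref{eq:rem}, there is a polynomial $Q$ of degree less than $r$ with
\[
\left|\tfrac{d}{dz}\ln Z-Q(z)\right|\le2^{r+1}\Delta z^r\qquad(0\le z\le1).
\]
This forces $Q$ to be the Taylor polynomial of $\frac d{dz}\ln Z$ at $0$. Integrating shows that $\ln\Pr[\sS]$ is within $2^{r+1}\Delta$ of $\sum_{s=1}^r[z^s]\ln Z$. No cluster of order $r+1$ is principal, so Lemma \ref{lem:cluster} bounds this error.

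To identify the coefficients, give each arc its own variable and expand
\[
\ln\EE\prod_e(1-z_e\one_{A_e})=\sum_{b\ge1}\frac{(-1)^{b-1}}b\Bigg(\sum_{B\ne\emptyset}\Pr[A_B]\prod_{e\in B}(-z_e)\Bigg)^b.
\]
Consider a monomial of degree at most $r$. If its multigraph $H$ is disconnected, its coefficient is zero, because the expectation factors once the other variables are set to zero. If $H$ is connected, each ordered tuple $(B_1,\ldots,B_b)$ that produces the monomial gives a different cluster, whose value bounds its contribution. By Lemma \ref{lem:cluster}, we may discard all but the principal clusters. These have no repeated arc, and the coefficient of $\prod_{e\in S}z_e$ is $(-1)^{|S|}\kappa(S)$.
\end{proof}

\section{Coefficients from Diagrams}\label{sec:diagram}

We now evaluate the sum in Proposition \ref{prop:cumulant}. The main point is that a cumulant decays geometrically as the times of its arcs spread out. This is why the resulting coefficients do not depend on $\ell$.

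\begin{defn}
A \emph{diagram} $\Gamma$ on $g\ge2$ vertices is a connected simple graph on $\{1,\ldots,g\}$ in which every edge has a direction and an integer time, the least time being $0$. It has $|\Gamma|$ edges, and its largest time is its \emph{span} $\tau$. It is \emph{reducible} if some integer $s$ with $0\le s<\tau$ is straddled by no circuit.
\end{defn}

Give each vertex its own two-sided sequence of independent uniform letters and marks, and let $Y(h)\in\ZZ_q^g$ be the vector of letters at time $h$. An edge of time $t$ is an arc between the sites of time $t$ on two of these sequences. For any $k\ge1$, this defines events $A_e$ and a cumulant $\kappa_k(\Gamma)$, and Lemma \ref{lem:rank} applies unchanged. We write $B_{\le s}$ and $B_{>s}$ for the edges of $B$ with time at most $s$ and greater than $s$.

Suppose that $k>\tau$, and let $B$ be a set of edges of $\Gamma$. Each of the times $\tau+1,\ldots,k-1$ contributes a factor $q^{-\rk B}$ to $\Pr[A_B]$. The other relevant times form independent pairs $\{t,t+k\}$ with $0\le t\le\tau$. Let $\omega_t(B)$ be $q^{\rk B}$ times the probability that
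\begin{itemize}
\item $Y(t)$ is constant along every edge of $B_{\le t}$,
\item $Y(t+k)$ is constant along every edge of $B_{>t}$, and
\item the inequalities on keys and marks hold for every edge of $B$ of time $t$.
\end{itemize}
This is a rational number that does not depend on $k$, and
\begin{equation}\label{eq:omega}
\Pr[A_B]=q^{-k\rk B}\,\omega(B),\qquad\omega(B)\triangleq\prod_{t=0}^\tau\omega_t(B).
\end{equation}
By Lemma \ref{lem:rank}(i), $0\le\omega(B)\le1$. Define the \emph{weight}
\begin{equation}\label{eq:w}
w(\Gamma)\triangleq\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\omega(B),
\end{equation}
where $\pi$ runs over the partitions of the edges with $\sum_{B\in\pi}\rk B=g-1$.

\begin{lem}\label{lem:diagram}
Let $\Gamma$ be a diagram on $g$ vertices with span $\tau$.
\begin{enumerate}[(i)]
\item If $\Gamma$ is reducible, then $\kappa_k(\Gamma)=0$ for every $k$.
\item For every $k$, we have $|q^{k(g-1)}\kappa_k(\Gamma)|\le|\Gamma|^{|\Gamma|}q^{-\min(k,\tau)}$.
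\item For $k>\tau$, we have $|q^{k(g-1)}\kappa_k(\Gamma)-w(\Gamma)|\le|\Gamma|^{|\Gamma|}q^{-k}$.
\end{enumerate}
Consequently $|w(\Gamma)|\le|\Gamma|^{|\Gamma|}q^{-\tau}$, and $w(\Gamma)=0$ if $\Gamma$ is reducible.
\end{lem}

\begin{proof}
(i) Suppose that no circuit straddles $s$, where $0\le s<\tau$. Then spanning forests of $\Gamma_{\le s}$ and $\Gamma_{>s}$ together form a spanning tree. Let $W_1\le\ZZ_q^g$ be the group of vectors that are constant along the edges of $\Gamma_{>s}$, and define $W_2$ in the same way from $\Gamma_{\le s}$. The differences of a vector along the edges of a tree can be prescribed freely, and they determine it up to a constant. Hence $W_1+W_2=\ZZ_q^g$.

We may therefore generate the letters as $Y(h)=Y^1(h)+Y^2(h)$, where all the $Y^i(h)$ are independent and $Y^i(h)$ is uniform on $W_i$. The vector of keys at time $t$ is $Y(t)+Y(t+k)$. So the events of $\Gamma_{\le s}$ are determined by the marks of time at most $s$ and by
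\[
\big(Y^1(h)\big)_{h\le s+k},\qquad\big(Y^2(t)+Y^2(t+k)\big)_{t\le s}.
\]
The events of $\Gamma_{>s}$ are determined by the remaining marks and by
\[
\big(Y^1(t)+Y^1(t+k)\big)_{t>s},\qquad\big(Y^2(h)\big)_{h>s}.
\]
All the displayed variables are independent. Indeed, as $t$ increases from $s+1$, each sum $Y^1(t)+Y^1(t+k)$ contains the new variable $Y^1(t+k)$. As $t$ decreases from $s$, each sum $Y^2(t)+Y^2(t+k)$ contains the new variable $Y^2(t)$. Thus the events split into two nonempty independent families, and their joint cumulant vanishes.

(ii) By (i), we may assume that each of $0,\ldots,\tau-1$ is straddled. By subadditivity of $\nu$ and Lemma \ref{lem:rank}(iii), every product in \eqref{eq:kappa} is at most $q^{-k(g-1)-\min(k,\tau)}$. Moreover $\sum_\pi(|\pi|-1)!\le|\Gamma|^{|\Gamma|}$.

(iii) Substitute \eqref{eq:omega} into \eqref{eq:kappa}. Every partition omitted from \eqref{eq:w} has $\sum_B\rk B\ge g$.

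The last sentence of the lemma follows by letting $k\to\infty$.
\end{proof}

There are at most $(2\tau+3)^{\binom g2}$ diagrams on $g$ vertices with span $\tau$. So the series
\begin{equation}\label{eq:cj}
c_j\triangleq\frac{q^j}{(j+1)!}\sum_{\Gamma\text{ on }j+1\text{ vertices}}(-1)^{|\Gamma|}w(\Gamma)
\end{equation}
converges absolutely. For $j\le J$, the same count shows that $c_j=\tO(1)$, and that the diagrams with $\tau\ge k$ have total absolute weight $\tO(q^{-k})$. Put
\[
\Phi(y)\triangleq y\sum_{j=1}^Jc_j\left(\frac y{q^\ell}\right)^j,
\qquad\text{so that}\quad\Phi'(y)=\tO(\rho)\text{ for }0\le y\le n.
\]

\begin{prop}\label{prop:sorted}
For every regular $\sigma$, we have $\ln\Pr[\sS\mid\sigma]=\Phi(m)+\tO(n\rho^{J+1}+\rho)$.
\end{prop}

\begin{proof}
Let $S$ be a principal set with $g$ strands. Each of the $g!$ numberings of the strands gives a diagram $\Gamma$ with $\kappa(S)=\kappa_k(\Gamma)$. Its span is at most $rk$, since the times of adjacent arcs differ by at most $k$. A numbered set is determined by its diagram and the first site of each strand, so each diagram arises at most $m^g$ times. By Lemma \ref{lem:diagram}(ii), the $\tO(1)$ diagrams with $k\le\tau\le rk$ contribute $\tO(m^gq^{-kg})=\tO(\rho)$.

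If $\tau<k$, a choice of first sites realizes $\Gamma$ whenever these sites and the site $0$ are pairwise more than $2\ell$ steps of $\sigma$ apart. So $\Gamma$ arises $m^g+\tO(m^{g-1})$ times. By Lemma \ref{lem:diagram}(iii), the principal sets with $g$ strands contribute
\[
\frac{m^g}{g!\,q^{k(g-1)}}\sum_{\Gamma:\ \tau<k}(-1)^{|\Gamma|}w(\Gamma)+\tO(\rho)
=c_{g-1}\,m\left(\frac m{q^\ell}\right)^{g-1}+\tO(\rho).
\]
Sum over $2\le g\le J+1$ and apply Proposition \ref{prop:cumulant}.
\end{proof}

\subsection{Evaluation of the Coefficients}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Fix the directed graph and the relative order of the times, ties included. There are finitely many such choices, and each decides whether the diagram is reducible. In the irreducible case, it remains to sum over the gaps between consecutive distinct times.

If $B$ has no edge of time $t$, then $\omega_t(B)=q^{\rk B-\rk B_{\le t}-\rk B_{>t}}$. So lengthening the gap after time $s$ by one multiplies a term of \eqref{eq:w} by $q^{-\delta}$, where, by (R),
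\[
\delta=\sum_{B\in\pi}\left(\rk B_{\le s}+\rk B_{>s}\right)-(g-1)\ge1.
\]
Hence \eqref{eq:cj} is a finite sum of products of geometric series with computable rational terms.

For a single edge, the sum of $\omega$ over the two directions is $\eta=(q-1)/(2q)$. So $c_1=-q\eta/2=-(q-1)/4$.

Now let $g=3$. For a triangle, $w=\omega$. For a path with edges $e$ and $f$, we have $w=\omega(\{e,f\})-\omega(\{e\})\omega(\{f\})$.

Consider first the diagrams of span zero. Three sites on different sequences with a common label have independent uniform keys, and they are sorted with probability $\binom{q+2}3q^{-3}$. By inclusion--exclusion, this probability equals $1-3\eta+\sum_\Gamma(-1)^{|\Gamma|}\omega(\Gamma)$, the sum being over the diagrams of span zero. These diagrams therefore contribute
\[
\binom{q+2}3q^{-3}-1+3\eta-3\eta^2=\frac{(q-1)(5-q)}{12q^2}.
\]

A path of positive span is reducible. A triangle with only one edge of time $0$ has weight zero, because the other two edges force the letters of time $k$ to agree. There remain the triangles with times $0,0,d$, where $d\ge1$, and there are three choices for the late edge. We sum over all directions.
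\begin{itemize}
\item At time $k$, the ends of the late edge agree and differ from the third vertex. This has probability $(q-1)/q^2$.
\item The two inequalities on the marks of time $0$ then hold with probability $1/3$.
\item The times $k+1,\ldots,k+d-1$ give a factor $q^{1-d}$, and the inequalities of the late edge give a factor $\eta$.
\end{itemize}
These triangles contribute
\[
-3\sum_{d\ge1}\frac{q-1}{q^2}\cdot\frac13\cdot q^{1-d}\,\eta=-\frac{q-1}{2q^2}.
\]
The two contributions add up to $-(q^2-1)/(12q^2)$. Multiplying by $q^2/6$ gives $c_2=-(q^2-1)/72$.
\end{proof}

\section{Connectivity from a Poisson Model}\label{sec:connect}

We compare the intersections between the cycles of a sorted configuration with a simpler model. In the \emph{Poisson model}, each arc is present a Poisson number of times with mean $p$, independently of the other arcs and of $\sigma$. Let $\alpha^*(\sigma)$ be the probability that the arcs present connect all the cycles of $\sigma$. For regular $\sigma$, put
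\[
\alpha(\sigma)=\Pr[\sC\mid\sS,\sigma],\qquad\alpha'(\sigma)=\Pr[\sC\cap\sU\mid\sS,\sigma].
\]
We begin by solving the Poisson model. Write $\psi(\lambda)=e^{\lambda/2}\Psi(\lambda)$.

\begin{lem}\label{lem:poisson}
For all $\lambda\ge0$, we have $\psi(\lambda)\ge1$ and $\psi(\lambda)=\lambda+O(1)$. For uniform $\sigma$,
\[
(m+1)\,\EE\,\alpha^*(\sigma)=\psi(\lambda)\,(1+O(\ell\rho)).
\]
\end{lem}

\begin{proof}
Condition on the arcs present, and let $K$ be their number with multiplicity. Call their endpoints and the site $0$ \emph{active}, and let $u\le2K+1$ be the number of active sites. Generate $\sigma$ from a uniform permutation $\sigma'$ of the active sites by inserting the other sites one at a time. No insertion starts a new cycle with probability $\prod_{i=u}^m\frac i{i+1}=\frac u{m+1}$. So $m+1$ times the conditional probability of connection equals $u\xi$, where $\xi$ is the probability that the arcs connect the cycles of $\sigma'$.

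We claim that $u\xi\ge1$ and $u\xi=u+O(1)$. The first holds because $\sigma'$ is a single cycle with probability $1/u$. For the second, consider the graph formed by the arcs on the active sites. Its components other than $\{0\}$ have at least two sites. If connection fails, then $\sigma'$ preserves a union of components of some size $x$ with $1\le x\le u/2$. Such a union is determined by its at most $\lfloor x/2\rfloor$ components other than $\{0\}$, so there are at most $x\binom{\lfloor u/2\rfloor}{\lfloor x/2\rfloor}$ of them. Each is preserved with probability $1/\binom ux$. Since $\binom ux\ge\binom{\lfloor u/2\rfloor}{\lfloor x/2\rfloor}\binom{\lceil u/2\rceil}{\lceil x/2\rceil}$,
\[
1-\xi\le\sum_{1\le x\le u/2}x\binom{\lceil u/2\rceil}{\lceil x/2\rceil}^{-1}=O(1/u).
\]

If $u=2K+1$, the arcs form a matching, and $u\xi$ is a number $\gamma_K$ that depends only on $K$. Classifying $\sigma'$ by the set of arcs connected to the site $0$ gives
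\[
(2K+1)!=\sum_{j=0}^K\binom Kj(2j)!\,\gamma_j\,(2K-2j)!.
\]
Divide by $2^KK!$ and compare with \eqref{eq:psi} to get $a_K=(2K-1)!!\,\gamma_K$. Therefore $\psi(\lambda)$ is the mean of $\gamma_K$ when $K$ is Poisson with mean $\lambda/2$. Since $\gamma_K\ge1$ and $\gamma_K=2K+O(1)$, the first assertions follow, and also $\psi'(\lambda)=\frac12\EE[\gamma_{K+1}-\gamma_K]=O(1)$.

In general, the claim gives $u\xi=\gamma_K+O(2K+1-u)$. The number of arcs at a nonzero site is Poisson with mean at most $2pm$. Hence $\EE[2K+1-u]\le m(2pm)^2/2=O(\lambda\rho)$. Finally, $K$ is Poisson with mean $pm(m-1)=\lambda/2+O(\ell\rho)$. So $\EE[u\xi]=\psi(\lambda)+O(\ell\rho+\lambda\rho)$, as required.
\end{proof}

The next lemma is a local-dependence argument in the spirit of the Chen--Stein method used in \cite{AMRW}. Here it is carried out under conditioning on the possibly very rare event $\sS$.

\begin{lem}\label{lem:couple}
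If $\sigma$ is regular and has $N$ cycles, then $\alpha(\sigma)$ and $\alpha'(\sigma)$ both equal $\alpha^*(\sigma)+O(N^2\ell^3\rho)$.
\end{lem}

\begin{proof}
Fix $\sigma$. For each pair of cycles, select $\lceil\ell^2/p\rceil$ of the arcs between them, or all of these arcs if there are fewer. At most $N^2\ell^2/p$ arcs are selected. Let $e$ be one of them, and let $\phi$ be a function, with $|\phi|\le1$, of the indicators $\one_{G_f}$ of the other selected arcs. We claim that
\begin{equation}\label{eq:stein}
\big|\EE[(\one_{G_e}-p)\phi\mid\sS]\big|\le16Dq^{-2k}.
\end{equation}

Let $\sS'$ be the event that $A_f$ fails for all $f$ not adjacent to $e$. Obtain $\phi'$ from $\phi$ by setting the indicators of the arcs adjacent to $e$ to zero. By independence, $\EE[(\one_{G_e}-p)\phi'\one_{\sS'}]=0$. The difference $|\phi\one_\sS-\phi'\one_{\sS'}|$ is at most $2$. It vanishes unless $\sS'$ occurs together with one of at most $D$ events $F$, namely $A_e$ and the events $M_f$ with $f\ne e$ adjacent to $e$.

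We have $G_e\cap A_e=\emptyset$. The one-block cluster $(e,f)$ either has three strands, or has two strands and is improper. So $\Pr[M_e\cap M_f]\le q^{-2k}$ by Lemma \ref{lem:cluster}. In every case $\EE[(\one_{G_e}+p)\one_F]\le2q^{-2k}$. When $F=M_f$, we also drop from $\sS'$ the arcs adjacent to $f$. Independence and Lemma \ref{lem:delete} then give
\[
\EE[(\one_{G_e}+p)\one_F\one_{\sS'}]\le8q^{-2k}\Pr[\sS].
\]
Summing over $F$ proves \eqref{eq:stein}.

Given $\sS$, reveal the indicators $\one_{G_e}$ of the selected arcs one at a time, and couple each optimally with a fresh Bernoulli variable of mean $p$. The probability of disagreement at $e$ is the mean of $|\Pr[G_e\mid\sS,\text{earlier indicators}]-p|$. This is bounded by \eqref{eq:stein}, with $\phi$ the sign of the difference. Changing the mean from $p$ to $1-e^{-p}$ costs at most $p^2$ per arc. So we can couple the two models in such a way that, except with probability $O(N^2\ell^3\rho)$, a selected arc $e$ is present exactly when $G_e$ occurs.

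If a pair of cycles has unselected arcs, then one of its selected arcs is present, except with probability $e^{-\ell^2}\le\rho$. Thus, except with probability $O(N^2\ell^3\rho)$, the events $G_e$ join the same pairs of cycles as the Poisson arcs do.

It remains to relate the events $G_e$ to shared labels. Choose a representative site on each cycle, using $0$ for the root. Let $\sX$ be the event that the label of some representative occurs at another site. By Lemma \ref{lem:delete}, $\Pr[\sX\mid\sS]\le2Nmq^{-k}=O(N\rho)$.

Suppose that $\sS$ holds and $\sX$ fails. Then $\sU$ holds. If $V_i=V_j$ for sites on different cycles, advance both sites along $\sigma$ for as long as their $\ell$-grams agree. Their labels stay equal, so neither reaches a representative. We therefore arrive at two nonzero sites with equal labels and different keys. Since the configuration is sorted, $G_e$ occurs almost surely for an arc $e$ between them. Conversely, $G_e$ implies a shared label. The lemma follows.
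\end{proof}

Connectivity is itself a rare event, so an additive error is not enough. We also need an upper bound of the right order. Put
\[
\beta=2(m+1)q^{-k},\qquad h_L=\min(1,\beta L),\qquad h(\sigma)=\prod h_L,
\]
where the product runs over the long cycles of $\sigma$, and $L$ is the length of the cycle.

\begin{lem}\label{lem:major}
If $\sigma$ is regular, then $\alpha(\sigma)$, $\alpha'(\sigma)$ and $\alpha^*(\sigma)$ are at most $h(\sigma)$. Suppose instead that the short cycles of $\sigma$ have total length $j\ge1$. Let $\sS^\circ$ be the event that the configuration is sorted after they are deleted. Then
\[
\alpha^*(\sigma)\le\beta j\,h(\sigma),\qquad
\Pr[\sS\cap\sC\mid\sigma]\le\beta j\,h(\sigma)\Pr[\sS^\circ\mid\sigma].
\]
\end{lem}

\begin{proof}
Treat each cycle as a node, and merge the short cycles, if there are any, into one node of size $j$. Call a node \emph{special} if it is the merged node or a long cycle with $\beta L<1$. Let $s$ be the number of special nodes.

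If $\sC$ holds, take a spanning tree of the nodes, directed towards the root. For each special node, record a site in it and a site in its parent with the same label. A node of size $L$ has at most $L(m+1)$ possible records, and the $s$ records form a forest on the nodes.

Fix such a forest of records. A nonempty forest has a leaf other than the merged node. The recorded label of that leaf is uniform and independent of the other nodes. Removing leaves one by one shows that the $s$ equalities hold with probability $q^{-ks}$. Apply Lemma \ref{lem:delete} to the regular permutation that remains when the short cycles are deleted, with the letters of the short cycles held fixed. It shows that the equalities hold with probability at most $2^sq^{-ks}$ given $\sS^\circ$. Since $\sS\subseteq\sS^\circ$, with equality for regular $\sigma$, a union bound gives the claims about configurations.

In the Poisson model, distinct pairs of sites are joined independently, each with probability at most $2p\le q^{-k}$. The same union bound applies.
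\end{proof}

We now average over $\sigma$.

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
The length of the root is uniform on $\{1,\ldots,m+1\}$, and the other sites carry a uniform permutation. For any numbers $y_L\ge0$, the exponential formula therefore gives
\begin{equation}\label{eq:cycle}
(m+1)\,\EE\prod y_L=\sum_{i=0}^m[x^i]\exp\Bigg(\sum_{L\le m}\frac{y_Lx^L}L\Bigg)\le\exp\Bigg(\sum_{L\le m}\frac{y_L}L\Bigg),
\end{equation}
where the product runs over the cycles other than the root. Split the following sum at $L=1/\beta$ and use $\beta m\le8\lambda$. For fixed $0<\gamma\le1$, we get
\begin{equation}\label{eq:harm}
\sum_{L\le m}\frac{h_L^\gamma}L\le\ln(1+\lambda)+O(1).
\end{equation}
Recall from Lemma \ref{lem:poisson} that $1+\lambda=O(\psi(\lambda))$. Let $\varepsilon=\tO(n\rho^{J+1}+\rho)$ bound the sum of $|\Phi(n)-\Phi(m)|$ and the error in Proposition \ref{prop:sorted}.

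\emph{Regular permutations.} By Lemmas \ref{lem:couple} and \ref{lem:major}, both $|\alpha-\alpha^*|$ and $|\alpha'-\alpha^*|$ are at most
\[
\min\left\{O(N^2\ell^3\rho),\,h(\sigma)\right\}\le\tO(\rho^\theta)\,(1+1/\ell)^{N-1}h(\sigma)^{1-\theta}.
\]
Here we used $N^2=O(\ell^2)(1+1/\ell)^{N-1}$. Apply \eqref{eq:cycle} with $y_L=0$ for $L\le\ell^3$ and $y_L=(1+1/\ell)h_L^{1-\theta}$ otherwise. Since $(1+\lambda)^{1/\ell}=O(1)$, inequality \eqref{eq:harm} yields
\begin{equation}\label{eq:reg}
(m+1)\,\EE\big[|\alpha-\alpha^*|+|\alpha'-\alpha^*|;\ \sigma\text{ regular}\big]=\tO(\rho^\theta)\,\psi(\lambda).
\end{equation}

\emph{Other permutations.} Let the short cycles have total length $j\ge1$, and put $\zeta(\sigma)=2\ell^3\beta\,e^{j/\ell^3}h(\sigma)$. For large $C$, we have $|\Phi'|\le1/(2\ell^3)$ on $[0,n]$. Proposition \ref{prop:sorted}, with $m-j$ in place of $m$, gives
\[
\Pr[\sS^\circ\mid\sigma]\le\exp\left(\Phi(n)+\varepsilon+\frac j{2\ell^3}\right).
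\]
Since $j\le2\ell^3e^{j/(2\ell^3)}$, Lemma \ref{lem:major} shows that
\[
\alpha^*(\sigma)\le\zeta(\sigma),\qquad\Pr[\sS\cap\sC\mid\sigma]\le e^{\Phi(n)+\varepsilon}\zeta(\sigma).
\]
Apply \eqref{eq:cycle} with $y_L=e^{L/\ell^3}\le e$ for $L\le\ell^3$ and $y_L=h_L$ otherwise. The short lengths cost a factor $\ell^{O(1)}$, and $\beta=O(\rho)$. Hence
\begin{equation}\label{eq:irr}
(m+1)\,\EE[\zeta;\ \sigma\text{ not regular}]=\tO(\rho)\,\psi(\lambda).
\end{equation}

\emph{Combining the estimates.} Propositions \ref{prop:count} and \ref{prop:sorted} now give
\begin{align*}
P_q(n,\ell)&\ge q^ne^{\Phi(n)-\varepsilon}(m+1)\,\EE[\alpha';\ \sigma\text{ regular}],\\
P_q(n,\ell)&\le q^ne^{\Phi(n)+\varepsilon}(m+1)\big(\EE[\alpha;\ \sigma\text{ regular}]+\EE[\zeta;\ \sigma\text{ not regular}]\big).
\end{align*}
By \eqref{eq:reg}, \eqref{eq:irr} and Lemma \ref{lem:poisson}, the expression after the exponential equals $\psi(\lambda)(1+\tO(\rho^\theta))$ in both lines. Finally, $c_1n\rho=-\lambda/2$, so
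\[
e^{\Phi(n)}\psi(\lambda)=\Psi(\lambda)\exp\Bigg(n\sum_{j=2}^Jc_j\rho^j\Bigg).
\]
Taking logarithms, with $C$ large enough, proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
(i) We may assume $\epsilon<1/3$. Put $\delta=\ell-\log_qn$, so that $\rho=q^{-\delta}$. Whether or not $\log_qn\ge\ell/2$, we have $\delta\ge(\ell/2)^{2/3+\epsilon}$. Hence $J^2\ln\ell=O(\ell^{2/3-2\epsilon}\ln\ell)=o(\delta)$, that is, $\ell^{CJ^2}=\rho^{-o(1)}$. So Theorem \ref{thm:main}(ii) applies for large $\ell$. Moreover $n\rho^{J+1}=\rho\,q^{\ell-(J+1)\delta}\le\rho$. Use \eqref{eq:main} with $(1+\theta)/2$ in place of $\theta$.

(ii) Take $J=3$ in \eqref{eq:main}. The right side tends to zero, and so does $n\rho^3=n^4/q^{3\ell}$.

(iii) Here $\lambda\le(q-1)/(2q^2)\le1/8$ and $n^3/q^{2\ell}\to0$. The claim follows from (ii), since
\[
\Psi(\lambda)\ge e^{-\lambda}\left(1+\lambda+\frac{5\lambda^2}{12}\right)\ge1-\frac{\lambda^2}{12}-\frac{\lambda^3}6>0.9983.\qedhere
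\]
\end{proof}

\section{Conclusion}

For fixed $q$ and $\epsilon>0$, we determined the number of profile vectors up to a factor $1+o(1)$ whenever $\log_qn+(\log_qn)^{2/3+\epsilon}\le\ell\le n$ and $\ell\to\infty$. The formula separates two effects. Local ambiguity at repeats gives the series with coefficients $c_j$, and the requirement that the reads assemble into a single word gives the factor $\psi(\lambda)$.

The exponent $2/3$ comes from the loss $\ell^{O(J^2)}$ in our count of clusters, and we have no reason to think that it is optimal. It remains open whether $\sum_jc_j\rho^j$ has a positive radius of convergence. Our proof gives no encoder, and it would be of interest to find an efficient one whose redundancy is within an additive constant of the optimum throughout this range.

\end{document}
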